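# APPROXIMATING THE STRUCTURED DISTANCE TO ILL-POSEDNESS OF A CONIC LINEAR SYSTEM, AND THE COST OF BAD SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Renegar's distance to ill-posedness $\rho(d)$ of the system $b-Ax\in C_Y,\ x\in C_X$ lets every entry of the data $d=(A,b)$ move, zeros included. We study the structured distance $\rho_S(d)$, for perturbations $U\Delta V$ whose $k\times l$ factor $\Delta$ is bounded entrywise by a multiple of given weights. This covers all sparsity patterns and relative errors.

Our first group of results approximates $\rho_S(d)$ by quasiconvex programs, within the factor $4k$ for consistent systems and $4l$ for inconsistent ones. (For consistent systems with non-polyhedral cones, the perturbed systems are required to have uniformly bounded solutions.) For linear programming this gives polynomial-time algorithms that decide consistency and locate a feasible point from nearly minimal data accuracy, for every sparsity pattern. For $m\times n$ systems the factor $(m+n)^{1-\epsilon}$ is NP-hard to achieve.

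The second group concerns scaling. For $Ax=b,\ x\ge0$ with $b\ne0$, the reciprocal of the distance $\rho_{\rm rel}(d)$ under relative errors equals, within a factor $8m$, the best condition measure reachable by deleting and rescaling rows and columns. Using a recently announced polynomial-time algorithm for fixed points in the maximum norm, which we quote, we then obtain two complexity bounds for such systems. Consistency can be decided in time polynomial in $\log(2/\rho_{\rm rel}(d))$ and the floating-point length of $d$, with exponents written in binary. With exact arithmetic, a well-posed system can be solved in a number of operations polynomial in $m$, $n$ and $\log\log\mathcal C(d)$, where $\mathcal C(d)=\|d\|/\rho(d)$.

**AMS Subject Classification:** 90C05, 90C31, 90C60, 65F35

**Keywords:** Conditioning, Structured Perturbations, Approximate Data, Scaling, Complexity of Linear Programming

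## 1 Introduction

Our subject is the sensitivity of the system

$$P(d):\qquad b-Ax\in C_Y,\quad x\in C_X \tag{1.1}$$

to errors in its data, when something is known about where the errors can occur. Here $C_X\subset R^n$ and $C_Y\subset R^m$ are closed convex cones, and the data form the matrix $d=[A,b]$. Let $\mathcal F$ be the set of data for which (1.1) is consistent. The *status* of $d$ records whether $d\in\mathcal F$. Renegar's distance to ill-posedness $\rho(d)$ is the distance from $d$ to data of the other status, in the norm $\|d\|=\max\{\|A\|,\|b\|\}$. His condition measure is $\mathcal C(d)=\|d\|/\rho(d)$; see [21], [22].

Freund and Vera [10] approximated $\rho(d)$ by ten mathematical programs, and used them to find large balls in the feasible region. They had two applications in view. One was the construction of "fully efficient" algorithms in the sense of [21], which are fast and need little more data accuracy than any correct algorithm needs. The other was a complexity theory in which $\log\mathcal C(d)$ takes the place of the bit length.

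A difficulty for both is that $\rho(d)$ ignores sparsity and depends on the units of the rows and columns. Ordóñez and Freund [19] found that 71% of the NETLIB linear programs have infinite condition measure. We therefore fix a *structure* $S=(U,V,E)$, where $U\in R^{m\times k}$, $V\in R^{l\times(n+1)}$, $E\in R^{k\times l}$ and $E\ge0$. With absolute values and inequalities taken entrywise, let

$$B_S(d,\delta)=\{d+U\Delta V : |\Delta|\le\delta E\},$$

$$\rho_S(d)=\sup\{\delta\ge0 : \text{all data in }B_S(d,\delta)\text{ have the status of }d\}. \tag{1.2}$$

If $U$ and $V$ are identity matrices, each entry has its own tolerance, and the zeros of $E$ mark entries that are known exactly. The further choice $E=|d|$ gives relative errors, and we then write $\rho_{\rm rel}(d)$. A diagonal $E$ describes $k$ independent parameters, each multiplying a matrix of rank one.

The first purpose of this paper is to approximate $\rho_S(d)$ for every structure. Peña [20] and Lewis [15] gave exact characterizations of structured distances, but these are nonconvex problems, and exact computation is NP-hard already for linear programming [23]. The estimates of [10], [12] and the fully efficient algorithm of Vera [27] concern unstructured errors. Filipowski [9] treated known zeros in linear programs of the form $Ax\le b,\ x\ge0$, where the signs of all primal and dual variables are known in advance. We know of no earlier polynomial-factor approximation that allows equations, free variables, inequalities and an arbitrary pattern together. We obtain the factors $4k$ and $4l$ in Theorems 3.1 and 3.2, subject to a boundedness requirement for consistent non-polyhedral systems. Theorem 3.3 shows that the exponent of the dimension cannot be lowered unless P = NP. Fully efficient algorithms for polyhedral cones follow in Theorem 5.1.

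The closest precedent is Rump's theorem [24], which estimates the componentwise distance of a square matrix to singularity within a factor $O(n)$. Zhang [28] derived its sharp form from Ball's plank theorem [3], and we use Ball's theorem as well. That theorem needs a symmetric body, which a conic system does not provide. We produce one by a lift-and-project construction in the manner of Balas, Ceria and Cornuéjols [2].

The second purpose is to determine how much of $\mathcal C(d)$ is due to scaling, and what that part costs. Consider $Ax=b,\ x\ge0$. Theorem 4.1 shows that $1/\rho_{\rm rel}(d)$ is, within a factor $8m$, what remains of $\mathcal C(d)$ after the best deletion and rescaling of rows and columns. Theorem 5.2 shows that, once $\log(1/\rho_{\rm rel}(d))$ is paid for, the magnitudes of floating-point data enter the bit complexity only through the lengths of their exponents. Theorem 5.3 shows that with exact arithmetic the dependence on $\mathcal C(d)$ is polynomial in $\log\log\mathcal C(d)$. The bounds of [22] and [11] grow with $\log\mathcal C(d)$, and those of [26] and [8] grow with the logarithm of a condition measure of $A$. Our bound is not strongly polynomial, and we make no attempt to optimize its degree.

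Theorems 5.2 and 5.3 are reductions to a fixed-point problem. They rely on a recent algorithm for that problem, quoted from the preprint [16] as Theorem 2.2. Section 3 and Theorems 4.1 and 5.1 do not use it.

Section 2 fixes notation and states the results that we borrow. Section 3 treats the approximation of $\rho_S(d)$. Section 4 shows that good scalings exist and how to find them. Section 5 draws the algorithmic conclusions, and the Appendix proves two general lemmas.

## 2 Preliminaries and Notation

The vector of ones is $e$, and $e_i$ is the $i$th unit vector. Logarithms are to base 2 and act entrywise, as does $z\mapsto2^z$. Vector norms are maximum norms unless another norm is named. The dual of a cone $K$ is $K^*$.

Put $q(x,t)=V\binom{-x}{t}$ and $q(x)=q(x,1)$, and define

$$\hat G=\{(x,w,t)\in R^n\times R^k\times R : t\ge0,\ x\in C_X,\ bt-Ax+Uw\in C_Y\},$$

$$G=\{(x,w):(x,w,1)\in\hat G\}.$$

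Then

$$x\text{ solves }P(d+U\Delta V)\iff(x,\Delta q(x))\in G. \tag{2.1}$$

**Proposition 2.1** (Oettli and Prager [17]) *Let $q\in R^l$ and $w\in R^k$. There is a matrix $\Delta$ with $|\Delta|\le\delta E$ and $\Delta q=w$ if and only if $|w|\le\delta E|q|$.*

For sufficiency, take $\Delta_{ij}=w_iE_{ij}\,{\rm sign}(q_j)/(E|q|)_i$, with $0/0=0$.

**Theorem 2.1** (Ball [3]) *Let $\psi_1,\dots,\psi_r$ be linear functionals on a finite-dimensional real normed space, and let $c_1,\dots,c_r$ be real. Some $\alpha$ in the unit ball satisfies $|\psi_i(\alpha)-c_i|\ge\|\psi_i\|_*/r$ for all $i$.*

**Theorem 2.2** (as stated by Lu, Xiao and Fang [16, Lemma 4]) *Let $f:[-1,1]^N\to[-1,1]^N$ be nonexpansive in the maximum norm and given by a dyadic evaluation oracle. A dyadic point $z$ with $\|f(z)-z\|\le2^{-r}$ can be found in bit time polynomial in $N$ and $r$, including the lengths of all queries and answers. The oracle is asked for only polynomially many bits of accuracy.*

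Quasipolynomial algorithms were given earlier by OpenAI [18] for mean-payoff games, and by Soleymani and Farina [25] for general contractions in the maximum norm.

## 3 Characterization Results for $\rho_S(d)$

We treat the consistent and inconsistent cases in turn, and then prove the lower bound. In each subsection the proofs come last.

### 3.1 The case when P is consistent

By (2.1), a perturbation acts as a change $w$ of the right-hand side that depends on the solution. Suppose that every $w$ in a box $|w|\le u$ can be accommodated by a solution, depending continuously on $w$, with $|q(x)|\le v$. If $\delta Ev\le u$, then $\Delta q(x)$ falls back in the box, and a fixed point solves the perturbed system. This is the usual argument of interval analysis [14]. Taking the dependence on $w$ to be affine, as in [4], and splitting it by coordinates, as in [5], leads to the program

$P_\lambda(d)$:

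$$\begin{array}{rll}\lambda(d)=\sup&\delta\\ s.t.&(x^{i\pm},\ c^i\pm u_ie_i,\ t_i)\in\hat G,&i=1,\dots,k,\\ &|q(x^{i\pm},t_i)|\le v^i,&i=1,\dots,k,\\ &\sum_it_i=1,\quad\sum_ic^i=0,\\ &u\ge\delta E\sum_iv^i.\end{array}\tag{3.1}$$

The variables are $\delta\ge0$, $x^{i+},x^{i-}\in R^n$, $c^i,u\in R^k$, $v^i\in R^l$ and $t_i\in R$. For fixed $\delta$, the constraints are a conic linear system built from $2k$ copies of the original cones. They become weaker as $\delta$ decreases. A solution defines the affine map

$$x(\xi)=\sum_{i=1}^k\Big(\frac{1+\xi_i}2x^{i+}+\frac{1-\xi_i}2x^{i-}\Big),\qquad\xi\in[-1,1]^k.\tag{3.2}$$

For $d\in\mathcal F$, let $\rho_S^b(d)$ be the supremum of those $\delta$ for which a single bounded set contains a solution of each system in $B_S(d,\delta)$. This equals $\rho_S(d)$ if, for instance, unperturbed constraints confine $x$ to a bounded set.

**Theorem 3.1** *Suppose that $d\in\mathcal F$.*

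*(i) If (3.1) is feasible at $\delta$, then every system in $B_S(d,\delta)$ has a solution of the form (3.2).*

*(ii) If $C_X$ and $C_Y$ are polyhedral, then $\lambda(d)\le\rho_S(d)\le4k\,\lambda(d)$.*

*(iii) For arbitrary closed convex cones, $\lambda(d)\le\rho^b_S(d)\le4k\,\lambda(d)$.*

The cones need not be regular, and $\rho(d)$ may be zero.

**Remark 3.1** Boundedness cannot be dropped from (iii). The requirement that

$$\begin{pmatrix}-\Delta(1+x_1)&x_1\\x_1&x_2\end{pmatrix}$$

be positive semidefinite can be met for every real $\Delta$, but for $\Delta>0$ it forces $x_2\ge4/\Delta$. Here $\rho_S(d)=\infty$ and $\rho_S^b(d)=\lambda(d)=0$.

The upper bounds come from a more precise statement. For a nonempty closed convex set $G_0\subset R^n\times R^k$, let $\hat G_0$ be the closed cone generated by $G_0\times\{1\}$.

**Proposition 3.1** *Let $G_0$ be a polyhedron or a compact convex set. Suppose that for each $\Delta$ with $|\Delta|\le4k\delta E$, the set $G_0$ contains a point of the form $(x,\Delta q(x))$. Then (3.1) is feasible at $\delta$ with $\hat G_0$ in place of $\hat G$.*

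**Proof of Proposition 3.1:** First let $G_0$ be a polyhedron. Then

$$\Gamma=\{(t,w,v):(x,w,t)\in\hat G_0\text{ and }|q(x,t)|\le v\text{ for some }x\}$$

is a polyhedral cone. The first two lines of constraints in (3.1) amount to $(t_i,c^i\pm u_ie_i,v^i)\in\Gamma$. We write elements of $\Gamma^*$ as $(-\tau,y,s)$. They all have $s\ge0$, because $(0,0,v)\in\Gamma$ for $v\ge0$.

Suppose that (3.1) is infeasible at $\delta$. Then its homogeneous constraints imply $\sum_it_i\le0$. By Farkas' lemma there are $\kappa^{i\pm}\in\Gamma^*$, $y\in R^k$ and $p\in R^k_+$ such that

$$\sum_{i,\pm}\big\langle\kappa^{i\pm},(t_i,c^i\pm u_ie_i,v^i)\big\rangle+\sum_it_i-y^T\sum_ic^i+p^T\Big(u-\delta E\sum_iv^i\Big)=0$$

identically in the variables. The coefficients of $(t_i,c^i,v^i)$ give

$$\kappa^{i+}+\kappa^{i-}=\kappa:=(-1,\ y,\ \delta E^Tp)\qquad\text{for every }i.$$

Put $h^i=\kappa^{i-}-\kappa^{i+}$, so that $\kappa\pm h^i\in\Gamma^*$. The coefficient of $u_i$ shows that the $y_i$-coordinate of $h^i$ is $p_i$.

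Apply Lemma A.1 to $\Gamma^*$ and the functionals $\tau,y_1,\dots,y_k$. It yields $\kappa'=(-\tau',y',s')\in\Gamma^*$ with

$$\tau'\ge1,\qquad|y'|\ge\frac p{2k},\qquad2\kappa-\kappa'\in\Gamma^*.$$

The last inclusion gives $s'\le2\delta E^Tp$, and therefore

$$s'\le4k\delta E^T|y'|.\tag{3.3}$$

Since $\kappa'\in\Gamma^*$, we have $y'^Tw+s'^T|q(x)|\ge1$ on $G_0$. Write $s'^T|q(x)|$ as the maximum of $\sigma^Tq(x)$ over $|\sigma|\le s'$. By the minimax theorem of linear programming, a single such $\sigma$ satisfies $y'^Tw+\sigma^Tq(x)\ge1$ on all of $G_0$. By (3.3) and Proposition 2.1 applied to $E^T$, we have $\sigma=-\Delta^Ty'$ for some $|\Delta|\le4k\delta E$. Thus $y'^T(w-\Delta q(x))\ge1$ on $G_0$, contrary to the hypothesis.

Now let $G_0$ be compact. Choose a decreasing sequence of polytopes $G_\nu$ with intersection $G_0$. Each satisfies the hypothesis, so each gives a solution of (3.1). We may take $v^i=\max\{|q(x^{i+},t_i)|,|q(x^{i-},t_i)|\}$. Since $0\le t_i\le1$ and $(x^{i\pm},c^i\pm u_ie_i)\in t_iG_\nu$, all variables are bounded independently of $\nu$. Any limit point is a solution for $\hat G_0=\bigcap_\nu\hat G_\nu$. ∎

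**Proof of Theorem 3.1:** Combine the constraints of (3.1) with the weights in (3.2). With $v=\sum_iv^i$, this gives

$$(x(\xi),\,{\rm diag}(u)\xi)\in G,\qquad|q(x(\xi))|\le v.\tag{3.4}$$

If $|\Delta|\le\delta E$, then $|\Delta q(x(\xi))|\le\delta Ev\le u$. Hence the map with coordinates $(\Delta q(x(\xi)))_i/u_i$, taken as zero when $u_i=0$, sends $[-1,1]^k$ continuously to itself. By Brouwer's theorem it has a fixed point, at which ${\rm diag}(u)\xi=\Delta q(x(\xi))$. Now (2.1) proves (i) and both lower bounds.

For the upper bound in (ii), let $4k\delta<\rho_S(d)$ and apply Proposition 3.1 with $G_0=G$. For (iii), let $4k\delta<\rho^b_S(d)$. The points $(x,\Delta q(x))$ can then be chosen in a compact convex subset $G_0$ of $G$, and the proposition applies again. In both cases $\hat G_0\subset\hat G$, so $\lambda(d)\ge\delta$. ∎

### 3.2 The case when P is not consistent

By (2.1) and Proposition 2.1, some system in $B_S(d,\delta)$ is consistent exactly when some $(x,w)\in G$ has $|w|\le\delta E|q(x)|$. The nonconvexity lies in the $l$ numbers $|q_j(x)|$. We replace each by the half-width, as measured by $q_j$, of a segment with a common center. Let

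$$K=\{(x,w,t,s):(x,w,t)\in\hat G,\ |w|\le s\},$$

regard $t$, $s$ and $q=q(x,t)$ as linear functions of such a quadruple, and consider

$P_\mu(d)$:

$$\begin{array}{rll}\mu(d)=\inf&\delta\\ s.t.&\kappa\pm h^j\in K,\quad p_j=q_j(h^j)\ge0,&j=1,\dots,l,\\ &t(\kappa)=1,\quad s(\kappa)\le\delta Ep,\quad\delta\ge0.\end{array}\tag{3.5}$$

For fixed $\delta$ this is again a conic linear system.

**Theorem 3.2** *Suppose that $d\notin\mathcal F$. If $B_S(d,\delta)$ meets $\mathcal F$, then (3.5) is feasible at $\delta$. If (3.5) is feasible at $\delta$, then $B_S(d,4l\delta)$ meets $\mathcal F$. Thus, for arbitrary closed convex cones,*

$$\mu(d)\le\rho_S(d)\le4l\,\mu(d).$$

**Proof of Theorem 3.2:** If $(x,w)\in G$ and $|w|\le\delta E|q(x)|$, then $\kappa=(x,w,1,|w|)$ and $h^j={\rm sign}(q_j(x))\kappa$ satisfy (3.5).

Conversely, apply Lemma A.1 to a solution of (3.5), with the functionals $t,q_1,\dots,q_l$. We obtain $\kappa'=(x,w,t,s)\in K$ with $t\ge1$, $|q(x,t)|\ge p/(2l)$ and $2\kappa-\kappa'\in K$. As $s$ is nonnegative on $K$,

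$$|w|\le s\le2s(\kappa)\le2\delta Ep\le4l\delta E|q(x,t)|.$$

Dividing by $t$ completes the proof. ∎

### 3.3 The order of the approximation factor

To approximate $\rho$ within a factor $\gamma$ means to compute $r$ with $r\le\rho\le\gamma r$. For relative errors we have $k=m$ and $l=n+1$.

**Theorem 3.3** *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $\rho_{\rm rel}(d)$ within $(m+n)^{1-\epsilon}$. This holds for consistent rational systems $Ax=b,\ x\ge0$, and also for inconsistent rational systems of inequalities in free variables.*

**Proof of Theorem 3.3:** Take a 3-CNF formula with three distinct variables in each clause, and let $s$ be its total number of variables and clauses. Let $M$ be a positive even integer and $\eta=M^{-2}$. The coordinates of $y\in R^m$ are $y_0$, one $a_j$ for each variable, and a pair $g=g_{j\theta},\ h=h_{j\theta}$ for each variable $j$ and each multiple $\theta$ of $1/M$ in $[-\frac12,\frac12]$.

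Define $b$ by $b^Ty=-y_0$. Define $A$ by letting $A^Ty\ge0$ consist of

$$y_0\pm a_i\pm a_j\pm a_r\ge0$$

for each clause, with the signs of its literals, together with

$$\pm(g-a_j+\theta y_0)\ge0,\qquad h-g\ge0,\qquad g-h-\eta y_0\ge0\tag{3.6}$$

for each pair. The last two inequalities force $y_0\le0$, so $Ax=b,\ x\ge0$ is consistent. For $\delta<1$, Farkas' lemma shows that some relative perturbation of size $\delta$ is inconsistent if and only if

$$A^Ty\ge-\delta|A|^T|y|,\qquad y_0=1\tag{3.7}$$

is solvable.

Suppose that the formula is satisfiable. Let $a_j=\pm1$ encode a satisfying assignment, and put $g=h=a_j-\theta$. Since $|g|\ge\frac12$, this solves (3.7) with $\delta=\eta$. So $\rho_{\rm rel}(d)\le M^{-2}$.

Suppose that the formula is unsatisfiable and that $y$ solves (3.7) with $\delta=1/(10M)$. If every $|a_j|\ge\frac12$, the signs of the $a_j$ falsify some clause. Its inequality then gives $0\le1+\delta-\frac32(1-\delta)$, which is false. Hence some $j$ and $\theta$ have $|a_j|<\frac12$ and $|a_j-\theta|\le1/(2M)$.

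For this pair, the first two inequalities of (3.6), relaxed as in (3.7), give $|g-a_j+\theta|\le\delta(|g|+1)$. So $|g|\le1/M$. The last two give $|g-h|\le\delta(|g|+|h|)$, so $|h|\le2|g|$. Adding the last two gives

$$0.9\eta\le(1-\delta)\eta\le2\delta(|g|+|h|)\le6\delta/M=0.6\eta,$$

a contradiction. So $\rho_{\rm rel}(d)\ge1/(10M)$.

The two cases differ by the factor $M/10$, while $m+n=O(sM)$. For $M=2s^{\lceil2/\epsilon\rceil}$ and large $s$, this factor exceeds $(m+n)^{1-\epsilon}$.

Finally, the system $A^Ty\ge0,\ y_0\ge1$ is inconsistent, and it has a consistent relative perturbation of size $\delta<1$ exactly when (3.7) is solvable. This proves the second assertion. ∎

## 4 Existence and Computation of Good Scalings

This section contains one theorem on what scaling can achieve, and two lemmas on how to find the right scales.

Consider $Ax=b,\ x\ge0$. If $d\in\mathcal F$, delete any set of columns of $A$, and then the rows of $[A,b]$ that are zero. If $d\notin\mathcal F$, delete any set of rows, and then the columns of $A$ that are zero. Multiply the remaining rows of $[A,b]$ and columns of $A$ by positive numbers. If the result $\tilde d$ has the status of $d$, call it a *reduction* of $d$.

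Let $\mathcal C^*(d)$ be the infimum of $\mathcal C(\tilde d)$ over all reductions. Here both spaces carry the $L_\infty$ norm if $d\in\mathcal F$, and the $L_1$ norm otherwise.

**Theorem 4.1** *Consider $Ax=b,\ x\ge0$ with $b\ne0$. If $d\in\mathcal F$, then*

$$\frac1{\rho_{\rm rel}(d)}\le\mathcal C^*(d)\le\frac{8m}{\rho_{\rm rel}(d)}.$$

*If $d\notin\mathcal F$, then $\mathcal C^*(d)=1/\rho_{\rm rel}(d)$.*

**Proof of Theorem 4.1:** A relative perturbation of $d$ of size $\delta$ preserves zeros, and it changes a reduction $\tilde d$ by at most $\delta\|\tilde d\|$. If $\delta<1/\mathcal C(\tilde d)$, the perturbed reduction keeps its status. Its solution or Farkas certificate, unscaled and extended by zeros, serves for the perturbed $d$. So $\mathcal C^*(d)\ge1/\rho_{\rm rel}(d)$ in both cases.

Let $d\in\mathcal F$ and $0<\delta<\rho_{\rm rel}(d)/(4m)$. By Theorem 3.1, (3.1) is feasible at $\delta$. Put $\bar x_j=\max_\xi x_j(\xi)$. Then (3.4) gives

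$$x(\xi)\ge0,\qquad Ax(\xi)=b+{\rm diag}(u)\xi,\qquad u\ge\delta(|A|\bar x+|b|).$$

Keep the columns $J=\{j:\bar x_j>0\}$ and the set $I$ of nonzero rows of $[A_J,b]$. Note that $u_i>0$ on $I$. Multiply column $j$ by $\bar x_j$ and divide row $i$ by $u_i$. Then $\|\tilde d\|\le1/\delta$.

Setting $\xi_i=0$ outside $I$, we obtain an affine map $\tilde x:[-1,1]^I\to[0,1]^J$ with $\tilde A\tilde x(\xi)=\tilde b+\xi$. If $\|A'\|\le\frac12$ and $\|b'\|\le\frac12$, then $\xi\mapsto b'-A'\tilde x(\xi)$ sends the cube to itself. At a fixed point, $\tilde x(\xi)$ solves the system with data $(\tilde A+A',\tilde b+b')$. Hence $\rho(\tilde d)\ge\frac12$ and $\mathcal C(\tilde d)\le2/\delta$.

Let $d\notin\mathcal F$ and $0<\delta<\rho_{\rm rel}(d)$. By Proposition 2.1, the linear inequalities $|Ax-b|\le\delta(|A|x+|b|),\ x\ge0$ have no solution. Take Farkas multipliers $y^+,y^-\ge0$ for the two signs and put $y=y^+-y^-$. Then

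$$A^Ty\ge\delta|A|^T|y|,\qquad-b^Ty>\delta|b|^T|y|.$$

Normalize so that $|b|^T|y|=1$. Keep the rows with $y_i\ne0$, multiply them by $|y_i|$, and scale the nonzero columns to have $L_1$ norm one. Then $\|\tilde d\|=1$, and $\sigma={\rm sign}(y)$ satisfies $\tilde A^T\sigma\ge\delta e$ and $\tilde b^T\sigma<-\delta$. It remains a Farkas certificate under all perturbations of norm at most $\delta$, so $\mathcal C(\tilde d)\le1/\delta$. ∎

Rescaling algorithms such as Chubanov's [6] correct the scale of a variable by one constant factor at a time. We instead find all the scales together, as a fixed point. Given trial scales $u$, we loosen the constraints in proportion to $u$ and ask how large each variable can become. The loosened problem always contains a large ball, so it is easy to solve. Its answer $T(u)$ is order preserving and homogeneous in $u$, so Lemma A.2 applies.

The first lemma concerns any product of cones. Split $y\in R^n$ into blocks $y_1,\dots,y_N$, and let the $j$th cone be $\{y_j:\varphi_j(y_j)\ge0\}$. We assume that each $\varphi_j$ is concave, positively homogeneous and 1-Lipschitz, and that it can be computed at rational points to any number of bits in polynomial time. For a half-line, $\varphi_j(t)=t$. For a semidefinite cone, $\varphi_j$ is the least eigenvalue divided by the order. An *operation* is an exact arithmetic operation or comparison on real numbers, or a bit operation.

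**Lemma 4.1** *Let a subspace $W\subset R^n$ be given by a basis. Suppose that for some $\theta\in(0,1]$ and $H\ge2$, not known to the algorithm, some $y^*\in W$ satisfies*

$$\varphi_j(y_j^*)\ge\theta\|y_j^*\|>0,\qquad\varphi_i(y_i^*)\le2^H\varphi_j(y_j^*)\qquad\text{for all }i,j.$$

*Then a point $y\in W$ with all $\varphi_j(y_j)>0$ can be found in a number of operations polynomial in $n$, $\log(2/\theta)$ and $\log H$.*

**Proof of Lemma 4.1:** For $\nu=1,2,\dots$ we run the following stage, with $R=16\cdot2^\nu$, $D=2^\nu+2$ and $\eta=1/(2N)$. For $u>0$ put

$$Q(u)=\{y\in W:\varphi_i(y_i)\ge-\eta u_i,\ \|y_i\|\le Ru_i\text{ for all }i\},$$

$$T_j(u)=\max\Big\{u_j,\ \max_{y\in Q(u)}\varphi_j(y_j)\Big\}.$$

The map $T$ is order preserving and positively homogeneous.

We first show how to evaluate $\log T(2^z)$ for rational $z\in[0,D]^N$. Repeated squaring gives a rational $u$ within relative error $2^{-r}$ of $2^z$, at a cost polynomial in $r$, $\log D$ and the length of $z$. Using $u$ in place of $2^z$ changes $\log T$ by $O(2^{-r})$. Let $D_u$ multiply block $i$ by $u_i$, and compute exactly the orthogonal projector $\Pi$ onto $D_u^{-1}W$. The inner maximum, divided by $u_j$, equals

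$$\max\{\varphi_j((\Pi w)_j):\|w\|\le R,\ \|\Pi w\|\le R,\ \varphi_i((\Pi w)_i)\ge-\eta\text{ for all }i\}.\tag{4.1}$$

The entries of $\Pi$ lie in $[-1,1]$. By bisection, round $\Pi$ to a rational matrix with error at most $\epsilon\le1$ in operator norm. Each function in (4.1) changes by at most $\epsilon R$. A feasible point of either problem, divided by $1+\epsilon R/\eta$, is therefore feasible for the other, and the two values differ by $O(\epsilon R^2/\eta)$.

The rounded feasible set lies between the balls about the origin of radii $\eta/(2n)$ and $R$. The ellipsoid method [13, Section 4.3] thus solves the rounded problem to accuracy $\epsilon$ in time polynomial in $n$, $\nu$ and $\log(1/\epsilon)$. Since $T_j(u)/u_j\ge1$, this gives $\log T_j(u)$ to any required accuracy.

Lemma A.2 now produces an integer vector $z$. Put $u=2^z$. If some $z_j<2$, go to the next stage. Otherwise $T(u)\ge\frac32u$. For an approximate maximizer $w^j$ of (4.1), the point $y^j=D_u\Pi w^j$ lies exactly in $W$ and satisfies

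$$\varphi_j(y^j_j)\ge u_j,\qquad\varphi_i(y^j_i)\ge-2\eta u_i\quad\text{for all }i.$$

The $\varphi_i$ are superadditive, so $y=\sum_jy^j$ has $\varphi_i(y_i)\ge u_i/N>0$. We return $y$.

It remains to see that the stage succeeds once $2^\nu\ge\max\{1/\theta,H\}$. Scale $y^*$ so that $\max_i\varphi_i(y_i^*)/u_i=16$, attained at $j$. Then $y^*\in Q(u)$, so $T_j(u)\ge16u_j$, and Lemma A.2 gives $z_j=D$. For every $i$,

$$u_i\ge\varphi_i(y_i^*)/16\ge2^{-H}u_j.$$

Hence $z_i\ge D-H\ge2$. ∎

The second lemma is in the Turing model. A *floating-point number* is $a2^p$, where the rational $a$ and the integer $p$ are both written in binary. Writing such a number as an ordinary fraction can take exponentially more space. Linear inequalities with such coefficients can express mean-payoff games, through the correspondence with tropical polyhedra [1]. This explains why a result like Theorem 2.2 enters.

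**Lemma 4.2** *Let $B$ be a floating-point matrix with $N$ columns and encoding length $\Lambda$, and let $\delta=2^{-r}$ with $r\ge1$ an integer. In time polynomial in $\Lambda$ and $r$, one can either conclude correctly that $By\ge0,\ y_1>0$ has no solution, or find a floating-point vector $\bar y$ with*

$$B\bar y\ge-\delta|B||\bar y|,\qquad\bar y_1>0.$$

**Proof of Lemma 4.2:** Append the row $y_1\ge0$ and discard zero rows. Compute an integer $\Omega$, with polynomially many bits, such that some positive multiple of $B$ is an integer matrix with entries at most $2^\Omega$ in absolute value. That matrix is never formed. Put

$$H=N(\Omega+N),\qquad\eta=\frac{\delta}{2\cdot64^{N+1}},\qquad g=\Omega+\Big\lceil\log\frac{17N}\eta\Big\rceil,\qquad D=H+Ng+2.$$

If the system is solvable, Cramer's rule gives a solution $y^*$ with $y_1^*=1$ and $\|y^*\|\le2^H$. For $u>0$ define

$$Q(u)=\{y:By\ge-\eta|B|u,\ |y|\le16u\},\qquad T_j(u)=\max_{y\in Q(u)}|y_j|.$$

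Then $T$ is order preserving and positively homogeneous, and $T(u)\ge\eta u$.

To evaluate $T$ at $u=2^z$, substitute $y={\rm diag}(u)w$ and divide row $i$ by $(|B|u)_i$. The constraints become $\hat Bw\ge-\eta e,\ |w|\le16e$, where each row of $\hat B$ has $L_1$ norm one. After subtracting the largest exponent in a row, we can compute that row of $\hat B$ with $L_1$ error at most $\epsilon$, in time polynomial in $\Lambda$, $\log(1/\epsilon)$ and the length of $z$. The exact and rounded feasible sets each contain the other after it is divided by $1+16\epsilon/\eta$. So two rational linear programs give $\log T_j(u)$ to any required accuracy. They also give a point of $Q(u)$ that nearly attains the maximum.

Apply Lemma A.2 and put $u=2^z$. Suppose that $y^*$ exists, and let $j$ maximize $|y_j^*|/u_j$. A positive multiple of $y^*$ shows that $T_j(u)=16u_j$, so $z_j=D$. Then $1/u_1\le|y_j^*|/u_j\le2^{H-D}$. Therefore, if $z_1<D-H$, we may report that there is no solution.

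Assume that $z_1\ge D-H$. Let $J$ be the smallest set that contains $1$ and contains each $j$ with $z_j>z_i-g$ for some $i\in J$. Then $z_j\ge z_1-Ng\ge2$ on $J$, and

$$u_j\le2^{-g}u_i\qquad(i\in J,\ j\notin J).\tag{4.2}$$

For each $j\in J$ we have $T_j(u)\ge\frac32u_j$, so we can compute $y^j\in Q(u)$ with $|y^j_j|\ge u_j$.

Form $y=\sum_{j\in J}\alpha_jy^j$ in increasing order of $j$. Choose $\alpha_j\in\{0,64^{-j}\}$ so that the $j$th coordinate of the partial sum has absolute value at least $\frac12 64^{-j}u_j$. Later terms change that coordinate by at most $\frac{16}{63}64^{-j}u_j$. As $Q(u)$ is convex and contains $0$,

$$y\in Q(u),\qquad|y_j|\ge64^{-N-1}u_j\quad(j\in J).$$

Let $\bar y$ agree with $y$ on $J$ and vanish elsewhere. A row of $B$ that vanishes on $J$ has $(B\bar y)_i=0$. For any other row, let $a$ and $a'$ be the sums of $|B_{ij}|u_j$ over $j\in J$ and $j\notin J$. By (4.2), $a'\le N2^{\Omega-g}a\le\eta a/17$. Hence

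$$(B\bar y)_i\ge-\eta(a+a')-16a'\ge-2\eta a\ge-\delta(|B||\bar y|)_i.$$

Finally, $\bar y_1\ne0$, and the appended row gives $\bar y_1\ge-\delta|\bar y_1|$. So $\bar y_1>0$. ∎

## 5 Synthesis of Results

We now state the consequences for three ways in which the data of a linear program may be supplied. The proofs are at the end of the section.

### 5.1 Case 1: The data are approximate.

We are given $d$ and $\delta$, and know only that the true data lie in $B_S(d,\delta)$. An answer must be valid for this whole set. Otherwise the algorithm must *defer*, which means asking for more accurate data.

**Theorem 5.1** *Let $C_X$ and $C_Y$ be polyhedral cones given by rational inequalities, let $d$, $S$, $\delta\ge0$ and $\epsilon\ge0$ be rational, and let $r=\max\{k,l\}$. Each of the following can be done in polynomial time.*

*(i) Approximate $\rho_S(d)$ within the factor $8r$, recognizing the values $0$ and $\infty$.*

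*(ii) Either certify that all data in $B_S(d,\delta)$ have the status of $d$, or defer. The algorithm defers only if $B_S(d,4r\delta)$ contains data of both statuses.*

*(iii) Either find $\bar x$ such that every system in $B_S(d,\delta)$ has a solution within distance $\epsilon$ of $\bar x$, or defer. The algorithm defers only if no such point exists for $B_S(d,4k\delta)$.*

Thus whatever answer an algorithm of unlimited running time could give at one error level, these algorithms give with $\log(4r)$ more correct bits per uncertain entry.

### 5.2 Case 2: The data are floating-point numbers.

**Theorem 5.2** *Consider $Ax=b,\ x\ge0$ with floating-point data of encoding length $\Lambda$, where $b\ne0$ and $\rho_{\rm rel}(d)>0$. Using the algorithm of Theorem 2.2, the status of $d$ can be decided in time polynomial in $\Lambda$ and $\log(2/\rho_{\rm rel}(d))$.*

### 5.3 Case 3: The data are real and arithmetic is exact.

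**Theorem 5.3** *Consider $Ax=b,\ x\ge0$ with real data, Euclidean norms and $\rho(d)>0$. Using the algorithm of Theorem 2.2, one can find either $x>0$ with $Ax=b$, or $y$ with $A^Ty>0$ and $b^Ty<0$, in a number of operations polynomial in*

$$m,\quad n\quad\text{and}\quad\log\log(4\,\mathcal C(d)).$$

*No estimate of $\mathcal C(d)$ is needed in advance.*

**Proof of Theorem 5.1:** First determine the status of $d$. For fixed $\delta$, both (3.1) and (3.5) are systems of linear inequalities of polynomial size. Part (ii) then follows from Theorem 3.1(i), Proposition 3.1 with $G_0=G$, and Theorem 3.2.

For (i), the solvability of either system depends only on the signs of the minors of its augmented matrix. After denominators are cleared, these minors are polynomials in $\delta$ with integer coefficients of polynomial length. A finite nonzero value of $\lambda(d)$ or $\mu(d)$ is a root of one that is not identically zero. By Cauchy's bound it lies strictly between $2^{-L}$ and $2^L$, for an integer $L$ polynomial in the input length. It suffices to test $\delta=2^i$ for $|i|\le L$.

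For (iii), defer if $d\notin\mathcal F$. Otherwise add to (3.1) the polyhedral constraint

$$\sum_i|x^{i+}-x^{i-}|\le2\epsilon e.\tag{5.1}$$

If the resulting system is solvable, return $\bar x=x(0)$. This is correct by Theorem 3.1(i), since $\|x(\xi)-x(0)\|\le\epsilon$.

Suppose that a suitable point $\hat x$ exists for $B_S(d,4k\delta)$. Apply Proposition 3.1 to $G_0=\{(x,w)\in G:\|x-\hat x\|\le\epsilon\}$. The resulting solution has $\|x^{i\pm}-t_i\hat x\|\le\epsilon t_i$, which implies (5.1). So the algorithm does not defer. ∎

**Proof of Theorem 5.2:** For $\delta=\frac12,\frac14,\dots$, apply Lemma 4.2 to both systems

$$\pm(bt-Ax)\ge0,\quad x\ge0,\quad t>0,\tag{5.2}$$

$$A^Ty\ge0,\quad-b^Ty-t\ge0,\quad t>0.\tag{5.3}$$

Stop as soon as one is reported to have no solution. By Farkas' lemma, this determines the status of $d$.

A vector returned for (5.2) has $x\ge0$, since $\delta<1$, and $|bt-Ax|\le\delta(|b|t+|A|x)$. So some relative perturbation of size $\delta$ is consistent. A vector returned for (5.3) has $A^Ty\ge-\delta|A|^T|y|$ and $b^Ty<\delta|b|^T|y|$. So some relative perturbation of size $\delta$ is inconsistent. Both cannot occur once $\delta<\rho_{\rm rel}(d)$. Note that $\rho_{\rm rel}(d)\le1$, since a relative perturbation of size one can annihilate $A$ or $b$. ∎

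**Proof of Theorem 5.3:** Let $W=\{(x,t):Ax=bt\}\subset R^{n+1}$, so that $W^\perp=\{(A^Ty,-b^Ty):y\in R^m\}$. We use two results of Freund and Vera, specialized to the orthant with Euclidean norms.

If $d\in\mathcal F$, then [10, Lemma 4.2] gives a solution $\hat x$ that is the center of a ball in the orthant of radius at least $1/(2(n+2)\sqrt n\,\mathcal C(d))$, with $\|\hat x\|_2\le n(2n+6)\,\mathcal C(d)$. If $d\notin\mathcal F$, then [10, Theorem 3.10] gives $y$ with $A^Ty\ge e/\sqrt n$, $-b^Ty\ge1$ and $\|y\|_2\le1/\rho(d)$. The entries of $(A^Ty,-b^Ty)$ then lie between $1/\sqrt n$ and $\mathcal C(d)$.

In either case, one of $W$ and $W^\perp$ contains a positive vector whose entries have ratios at most $2^H$, where $H=O(\log(2n\,\mathcal C(d)))$. Run the algorithm of Lemma 4.1 on both subspaces in parallel, with one-dimensional blocks and $\varphi_j(t)=t$. For one of them the hypothesis holds with $\theta=1$, so it stops within the stated number of operations. A positive vector $(x,t)\in W$ gives the solution $x/t$. A positive vector in $W^\perp$ gives $y$ by solving linear equations. ∎

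## APPENDIX

The first lemma carries Ball's theorem over to cones that have no symmetry. The second turns a search for scales into a fixed-point problem.

### 1. Avoiding planks inside a cone

**Lemma A.1** *Let $K$ be a convex cone, and suppose that $\kappa\pm h^i\in K$ for $i=1,\dots,k$. Let $\tau,\psi_1,\dots,\psi_k$ be linear functionals. Then some $\kappa'\in K$ satisfies*

$$2\kappa-\kappa'\in K,\qquad\tau(\kappa')\ge\tau(\kappa),\qquad|\psi_i(\kappa')|\ge\frac{|\psi_i(h^i)|}{2k}\quad(i=1,\dots,k).$$

**Proof:** Give $R^k$ the $L_1$ norm. The functional $\alpha\mapsto\psi_i(\sum_j\alpha_jh^j)$ has norm at least $|\psi_i(h^i)|$. Apply Theorem 2.1 with each of these functionals listed twice, once with center $\psi_i(\kappa)$ and once with center $-\psi_i(\kappa)$. We obtain a point $h$ in the convex hull of the $\pm h^j$ such that

$$|\psi_i(\kappa\pm h)|\ge\frac{|\psi_i(h^i)|}{2k}$$

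for all $i$ and both signs. Both $\kappa+h$ and $\kappa-h$ lie in $K$. Let $\kappa'$ be the one with the larger value of $\tau$. ∎

### 2. Searching for scales

**Lemma A.2** *Let $T$ be an order preserving, positively homogeneous map of the open positive orthant of $R^N$ to itself, and let $D\ge2$ be an integer. One can find $z\in\{0,\dots,D\}^N$ such that $u=2^z$ satisfies:*

*(a) if $z_j\ge2$, then $T_j(u)\ge\frac32u_j$;*

*(b) if $T_j(u)\ge16u_j$, then $z_j=D$.*

*The method evaluates $\log T(2^{\zeta})$ approximately at rational points $\zeta\in[0,D]^N$. The number of evaluations, the lengths of their arguments, the number of accurate bits required and the remaining work are all polynomial in $N$ and $\log D$.*

**Proof:** If $\|\zeta-\zeta'\|\le c$, then $T(2^\zeta)\le2^cT(2^{\zeta'})$. So $\zeta\mapsto\log T(2^\zeta)$ is nonexpansive, a standard observation [7]. Let $f_j(\zeta)$ be the point of $[0,D]$ nearest to $\log T_j(2^\zeta)-2$. Then $f$ is a nonexpansive map of $[0,D]^N$ to itself. After the cube is rescaled, Theorem 2.2 gives $\zeta$ with $\|f(\zeta)-\zeta\|\le\frac14$ at the stated cost. Put $z=\lceil\zeta\rceil$.

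If $z_j\ge2$, then $\zeta_j>1$ and $f_j(\zeta)>0$. Hence

$$\log T_j(u)\ge\log T_j(2^\zeta)\ge f_j(\zeta)+2\ge\zeta_j+\tfrac74\ge z_j+\tfrac34,$$

which proves (a).

If $T_j(u)\ge16u_j$, then $\log T_j(2^\zeta)\ge z_j+3\ge\zeta_j+3$. So $f_j(\zeta)\ge\min\{D,\zeta_j+1\}$. Since $f_j(\zeta)\le\zeta_j+\frac14$, we must have $\zeta_j\ge D-\frac14$, which proves (b). ∎
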